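# Leverage Bounds for Accelerated Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When the terms of a finite sum are randomly perturbed, accelerated methods pay for the Euclidean variance of the perturbation. This can cancel the benefit of acceleration even for small perturbations. We show that for smooth convex losses the relevant quantity is *leverage*: the factor by which the curvature of one sample may exceed that of the objective. We determine the worst-case cost of acceleration as a function of leverage, up to a subpolynomial factor. In particular, leverage $m$ and condition number $\kappa$ give the rate $\sqrt{m\kappa}$, which was known for least squares and closely related losses. Here the Hessians may vary arbitrarily from point to point. As consequences, (i) perturbed finite sums can be minimized at the accelerated rate, with a noise term that involves only the covariance at the optimum; (ii) for $n$ convex terms with $\delta$-similar Hessians, the communication complexity improves from $n+n^{3/4}\sqrt{\delta/\mu}$ to $n+\sqrt{n\delta/\mu}$. The main tool is a self-bounding inequality for convex functions that needs no fixed metric.

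## 1 Introduction

This paper is about the composite problem

$$
\min_{x\in\mathbb R^p}\ \Big\{F(x):=f(x)+\psi(x)\Big\},\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad f_i(x)=\mathbb E_\rho\big[\tilde f_i(x,\rho)\big]. \tag{1}
$$

Each loss $\tilde f_i(\cdot,\rho)$ is convex and $L$-smooth, $\psi$ is closed and convex, and $F$ is $\mu$-strongly convex, with $\kappa=L/\mu\ge1$. The variable $\rho$ is a perturbation of the $i$-th example, such as a data augmentation. Finite sums (no perturbation) and general expectations ($n=1$) are special cases.

Without perturbation, the optimal complexity is essentially $(n+\sqrt{n\kappa})\log(1/\varepsilon)$ (Allen-Zhu, 2017; Woodworth & Srebro, 2016). Kulunchakov & Mairal (2019a,b) showed that perturbations add at most $\tilde\sigma^2/(\mu\varepsilon)$, where $\tilde\sigma^2$ bounds their variance uniformly in $x$. They left more realistic noise models open, and observed that acceleration helped less under DropOut. Bietti & Mairal (2017) need only the variance at the optimum, but their rate is the unaccelerated $n+\kappa$. If the variance is at most $\sigma_*^2+\mathcal L\,(F(x)-F^*)$, accelerated methods use $\mathcal L/\mu$ samples (Ilandarideva et al., 2023). Without further structure, $\kappa$ samples are necessary (Woodworth & Srebro, 2021).

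A small example shows what these analyses miss. Let $n=1$ and $\tilde f(x,\pm)=\frac12(x_1\pm\eta x_2)^2$, so that one feature vector is perturbed by a small amount $\eta$. Here $\kappa\approx\eta^{-2}$. At $x=(0,1)$ the gradient variance equals $2(F(x)-F^*)$, so each variance-based bound above asks for about $\kappa$ samples to halve the error. Yet the noise lies along the first coordinate, where $f$ is strongly curved and noise does little harm.

For least squares, Jain et al. (2018) exploited this effect. They obtained the rate $\sqrt{\tilde\kappa\kappa}$, where $\tilde\kappa$ is a statistical condition number, and asked about more general losses. Agarwal et al. (2020) and Chen et al. (2026) treat linear models whose scalar loss has curvature bounded above and below, with a polynomial dependence on the ratio. These arguments measure noise in one fixed matrix norm. A general convex loss has no such norm, since noise created at one point may act at another where the curvature is entirely different. The same obstacle leads to extra regularity assumptions in Bregman variance reduction (Dragomir et al., 2021).

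We remove this obstacle. Call $\tau$ a *leverage bound* if, for all $x,i,\rho$ and $\lambda\ge\mu$,

$$
\nabla^2\tilde f_i(x,\rho)+\lambda I\ \preceq\ \tau(\lambda)\,\big(\nabla^2 f(x)+\lambda I\big). \tag{2}
$$

Both Hessians are taken at the same point, and nothing is assumed about how they change with $x$.

First, we give an algorithm that reaches $\mathbb E[F(x)-F^*]\le\varepsilon$ with

$$
O\left(\big(n+\kappa^{o(1)}\Lambda\big)\log\frac{\Delta_0}{\varepsilon}\right)+O\left(\frac{\operatorname{tr}(H^{-1}\Sigma)}{\varepsilon}\right),\qquad \Lambda:=\sup_{\mu\le\lambda\le L}\tau(\lambda)\sqrt{\frac\lambda\mu}, \tag{3}
$$

gradient evaluations. Here $\Delta_0$ measures the initial error, $\Sigma$ is the covariance of the perturbation at the minimizer $x^*$, and $H\succeq\mu I$ describes the quadratic growth of $F$.

Second, we show that $\Omega(\Lambda)$ evaluations are necessary for every leverage profile. The table gives four consequences. It omits logarithmic factors, the $\kappa^{o(1)}$ factor and the noise at the optimum.

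| Setting | Earlier bounds | This paper |
|---|---|---|
| Perturbed sum, $\nabla^2\tilde f_i\preceq O(1)\nabla^2f_i+\delta I$ | $n+\kappa$, or $n+\sqrt{n\kappa}+\tilde\sigma^2/\mu\varepsilon$ | $n+\sqrt{n\kappa}+\delta/\mu$ |
| Expectation, $\nabla^2\tilde f\preceq m\nabla^2 f$ | $\kappa$ (least squares: $\sqrt{m\kappa}$) | $\sqrt{m\kappa}$ |
| Finite sum, $\nabla^2f_i\preceq m\nabla^2 f$ | $n+\sqrt{n\kappa}$ | $n+\sqrt{m\kappa}$ |
| Finite sum, $\lVert\nabla^2f_i-\nabla^2 f\rVert\le\delta$ (communications) | $n+n^{3/4}\sqrt{\delta/\mu}$ | $n+\sqrt{n\delta/\mu}$ |

The earlier bound in the last row is due to Khaled & Jin (2023) and D. Lin et al. (2023). The latter prove it optimal under an averaged similarity assumption and ask about the termwise one. We answer this question for convex terms.

The results have limits. The method evaluates each sample at two points and takes $\mu$, $L$ and $\tau$ as inputs. Condition (2) is almost sure, whereas Jain et al. (2018) need only a moment condition. For the rows of the table, the $\kappa^{o(1)}$ factor is $(\log\kappa)^{O(\log\log\kappa)}$, and we do not know whether it can be removed. Our constants are large, and we make no claim about practical speed.

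## 2 A Framework Based on Leverage

### 2.1 Assumptions and Examples

We write $\omega=(i,\rho)$ with $i$ uniform, and $f_\omega=\tilde f_i(\cdot,\rho)$. For a function $h$, let $h^\lambda=h+\frac\lambda2\|\cdot\|^2$ and $D_h(u,y)=h(u)-h(y)-\langle\nabla h(y),u-y\rangle$. We set $\ell=3+\log\kappa$, and $C$ denotes an absolute constant that may change between occurrences.

Second derivatives need not exist. Formally, (2) means that $\tau(\lambda)f^\lambda-f_\omega^\lambda$ is convex on a fixed open convex set $U\supseteq\operatorname{dom}\psi$. Other Hessian inequalities are read in the same way. Necessarily $\tau\ge1$. The function $1+L/\lambda$ is always a leverage bound, so we use $\tau(\lambda)=2$ for $\lambda>L$.

Let $H$ be any positive definite matrix with $F(x)-F^*\ge\frac12(x-x^*)^\top H(x-x^*)$ for all $x$; for instance, $H=\mu I$. Define

$$
\Sigma=\frac1n\sum_{i=1}^n\operatorname{Cov}_\rho\big(\nabla\tilde f_i(x^*,\rho)\big),\qquad \mathcal V=\operatorname{tr}(H^{-1}\Sigma)<\infty .
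$$

The initial point $x_0$ has a subgradient $w_0\in\partial F(x_0)$, and $\Delta_0=\|w_0\|^2/\mu$. When $\psi=0$, we have $\Delta_0\le2\kappa(F(x_0)-F^*)$.

**Finite sums.** Convexity gives $\nabla^2f_i\preceq n\nabla^2f$. Hence $\tau(\lambda)=\min(n,1+L/\lambda)$ is valid, and $\Lambda\le\sqrt{2n\kappa}$. The classical accelerated rate thus corresponds to the largest leverage that a sum of $n$ terms can have.

**Perturbed linear models.** Let $\tilde f_i(x,\rho)=l_i(\langle\xi_i+\rho,x\rangle)$ with $0\le l_i''\le L$, $\|\xi_i+\rho\|\le1$ and $\|\rho\|\le\eta$. Any two perturbed copies $\xi,\xi'$ of $\xi_i$ satisfy $\xi\xi^\top\preceq2\xi'\xi'^\top+8\eta^2I$. The logistic loss satisfies $l''(t)\le e^{|t-t'|}l''(t')$. If $U$ is the ball of radius $R$ around the origin, averaging over $\xi'$ gives

$$
\nabla^2\tilde f_i(x,\rho)\preceq 2e^{2\eta R}\,\nabla^2f_i(x)+8\eta^2L\,I. \tag{4}
$$

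The curvature itself may vary by a factor $e^{\Omega(R)}$ over $U$. For the square loss, (4) holds on $\mathbb R^p$ without the exponential.

### 2.2 Measuring Errors with the Objective

Let $G$ be closed and strongly convex, and put $\Delta_G=G-\min G$. For a vector $e$ and $\theta>0$, define

$$
[e]_{G,\theta}=\sup_{u,u'\in\operatorname{dom}G}\Big\{\langle e,u-u'\rangle-\theta\big(\Delta_G(u)+\Delta_G(u')\big)\Big\}.
$$

If $G$ is quadratic with Hessian $A$, this equals $e^\top A^{-1}e/\theta$. In general it replaces the missing matrix norm.

A *subproblem of level $\lambda\ge\mu$* is a pair $(y,\phi)$ with the following properties. The anchor $y$ satisfies $\partial\psi(y)\neq\emptyset$. The function $\phi$ is $\psi$ plus an affine function plus a nonnegative multiple of $\|\cdot\|^2$. The objective $G=D_f(\cdot,y)+\phi$ is $\lambda$-strongly convex. The algorithm always knows $y$ and $\phi$. It can therefore compute, with no gradient evaluation, the point

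$$
\operatorname{Step}(y,\phi)=\operatorname{argmin}_u\Big\{\phi(u)+\frac L2\|u-y\|^2\Big\}.
$$

**Lemma 1 (Basic relations).** *Let $G$ be the objective of a subproblem $(y,\phi)$ of level $\lambda$.*

*(a) The quantity $[e]_{G,\theta}$ is nonnegative, even in $e$ and nonincreasing in $\theta$. Moreover, $[e+e']_{G,\theta+\theta'}\le[e]_{G,\theta}+[e']_{G,\theta'}$ and $[e]_{G,\theta}\le\|e\|^2/(\theta\lambda)$.*

*(b) If $v\in\partial G(x)$ and $a=[v]_{G,1/2}$, then $\Delta_G(x)\le2a$ and $D_{f^\lambda}(u,x)\le3\Delta_G(u)+2a$ for all $u$.*

*(c) If $G'=G+\langle e,\cdot\rangle$ and $b=[e]_{G,1/2}$, then for all $w$ and $\theta$,*

$$
[w]_{G',2\theta}\le[w]_{G,\theta}+4\theta b\qquad\text{and}\qquad[w]_{G,2\theta}\le[w]_{G',\theta}+2\theta b.
$$

*(d) Let $h\ge0$ be convex and $L'$-smooth with $h(y)=0$. The minimizer $x$ of $G+h$ has a subgradient $w\in\partial G(x)$ with $\|w\|^2\le2L'\Delta_G(y)$. This applies to $x=\operatorname{Step}(y,\phi)$ with $L'=L$.*

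## 3 Variance Reduction without a Fixed Metric

This section contains the main idea. All proofs are deferred to Appendix A.

### 3.1 A Self-Bounding Inequality

The square root of a nonnegative smooth function is Lipschitz. This self-bounding property (see Srebro et al., 2010) underlies the variance bounds of SVRG and its relatives. We need a version in which distance is measured by the curvature of $f$.

The gradient of $D_{f_\omega}(\cdot,y)$ at $u$ collects curvature along the whole segment $[y,u]$. We therefore build a function whose Hessian at $u$ does the same. With $t_0=\lambda/(2(L+\lambda))$, let

$$
\Phi_y(u)=D_{f^\lambda}(u,y)+\int_{t_0}^{1-t_0}\frac{D_{f^\lambda}\big(y+t(u-y),\,y\big)}{t^2(1-t)}\,dt .
$$

Its Hessian can be much larger than that of $f^\lambda$, while its values are only logarithmically larger.

**Proposition 1 (Self-bounding under a leverage bound).** *Let $\lambda\ge\mu$ and $y\in U$. The function $\Phi_y$ is strongly convex and continuously differentiable, and $D_{f^\lambda}(\cdot,y)\le\Phi_y\le2\ell\,D_{f^\lambda}(\cdot,y)$. For every $\omega$ and all $u,u'$ in the closure of $U$,*

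$$
\Big(\sqrt{D_{f^\lambda_\omega}(u',y)}-\sqrt{D_{f^\lambda_\omega}(u,y)}\Big)^2\le\tau(\lambda)\,\big\langle\nabla\Phi_y(u')-\nabla\Phi_y(u),\,u'-u\big\rangle. \tag{5}
$$

The function $\Phi_y$ appears only in the analysis.

### 3.2 Minibatch Estimates of Gradient Differences

A *batch* is a family of independent samples $\omega_1,\dots,\omega_N$ whose laws average to the law of $\omega$. This covers i.i.d. batches. It also covers *stratified* batches, which contain $N/n$ perturbations of each example. The batch estimate of $\nabla f(x)-\nabla f(x')$ is

$$
\frac1N\sum_{k=1}^N\big(\nabla f_{\omega_k}(x)-\nabla f_{\omega_k}(x')\big).
$$

Set $N(\lambda,\theta)=\lceil5000\,\tau(\lambda)\ell^2/\theta^2\rceil$.

**Proposition 2 (Error of a batch).** *Let $G$ be the objective of a subproblem of level $\lambda$, and let $v\in\partial G(x)$, $v'\in\partial G(x')$ and $\theta\in(0,1]$. If $N\ge N(\lambda,\theta)$, the error $e$ of the batch estimate satisfies*

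$$
\mathbb E\,[e]_{G,\theta}\le\theta\big([v]_{G,1/2}+[v']_{G,1/2}\big).
$$

The batch size is independent of the dimension, and for a given leverage it depends only logarithmically on $\kappa$. A Euclidean variance bound would require about $L/\lambda$ samples. The proof combines (5) with the replace-one argument of algorithmic stability (Bousquet & Elisseeff, 2002).

## 4 An Accelerated Stochastic Algorithm

### 4.1 Two Ways to Improve a Solver

A *$\theta$-solver of level $\lambda$* takes a subproblem $(y,\phi)$ of that level, with objective $G$. It returns a random point $x$ that has a subgradient $w\in\partial G(x)$ such that

$$
\mathbb E\,[w]_{G,\theta}\le\theta\,[v]_{G,1/2}\qquad\text{for all }v\in\partial G(y).
$$

The solver need not know $v$ or $w$. We fix $\theta_0=1/32$. By Lemma 1(a), (b) and (d), $\operatorname{Step}$ is a $\theta_0$-solver at every level $\lambda\ge2^{12}L$.

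The first construction improves precision at a fixed level. It updates a gradient estimate recursively, as in SARAH (Nguyen et al., 2017). All batches are drawn afresh.

> **Algorithm 1: Refine.** Input: a subproblem $(y_0,\phi_0)$, a $\theta_0$-solver $\mathcal A$ of level $\lambda$, and $\theta\le\theta_0$.
>
> Set $S=\lceil\log_2(16\kappa/\theta^2)\rceil$ and $\theta_1=\theta/(32S)$. For $s=0,\dots,S-1$:
> 1. Compute $y_{s+1}=\mathcal A(y_s,\phi_s)$.
> 2. Let $g_s$ estimate $\nabla f(y_{s+1})-\nabla f(y_s)$ on an i.i.d. batch of size $N(\lambda,\theta_1)$.
> 3. Set $\phi_{s+1}=\phi_s+\langle g_s,\cdot\rangle$.
>
> Output $\operatorname{Step}(y_S,\phi_S)$.

**Lemma 2 (Higher precision).** *Algorithm 1 is a $\theta$-solver of level $\lambda$.*

The second construction lowers the level. It is the accelerated proximal point method (Güler, 1992; H. Lin et al., 2015), with every inner problem anchored at the same point.

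> **Algorithm 2: Accelerate.** Input: a subproblem $(y,\phi)$ of level $\lambda$, and a solver $\mathcal B$ of level $\lambda'=q\lambda$ with $q\ge1$.
>
> Set $\alpha=(2q)^{-1/2}$ and $x_0=z_0=y$. For $k=1,\dots,K$:
> 1. Set $y_k=(x_{k-1}+\alpha z_{k-1})/(1+\alpha)$.
> 2. Compute $x_k=\mathcal B\big(y,\ \phi+\frac{\lambda'}2\|\cdot-y_k\|^2\big)$.
> 3. Set $z_k=x_{k-1}+(x_k-x_{k-1})/\alpha$.
>
> Output $x_K$.

**Lemma 3 (Lower level).** *There is an absolute constant $c\in(0,\theta_0]$ with the following property. If $\mathcal B$ is a $cq^{-4}$-solver and $K=1+\lceil\frac4\alpha\log(q/\sqrt c)\rceil$, then Algorithm 2 is a $\theta_0$-solver of level $\lambda$.*

High precision is expensive, but Algorithm 1 pays for it mainly through its own batches. The solver that it calls keeps precision $\theta_0$. This allows us to alternate the two constructions. The resulting hierarchy of anchors is reminiscent of nested variance reduction (Zhou et al., 2018).

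### 4.2 Convergence Analysis

Choose levels $\mu=\lambda_0<\dots<\lambda_J=2^{12}L$, and put $q_j=\lambda_j/\lambda_{j-1}$. Let $\mathcal A_J=\operatorname{Step}$. Obtain $\mathcal A_{j-1}$ by refining $\mathcal A_j$ to precision $cq_j^{-4}$ and then accelerating. By Lemmas 2 and 3, $\mathcal A_0$ is a $\theta_0$-solver of level $\mu$. The outer loop uses growing batches, as in streaming SVRG (Frostig et al., 2015).

> **Algorithm 3: Main method.** Input: $x_0$, a number of rounds $K$, and a sampling budget $T>0$.
>
> For $k=0,\dots,K-1$:
> 1. Let $N_k$ be the least multiple of $n$ with $N_k\ge N(\mu,\theta_0)+2^{k-K}T$.
> 2. Let $g_k$ be the average of $\nabla f_\omega(x_k)$ over a stratified batch of size $N_k$.
> 3. Compute $x_{k+1}=\mathcal A_0(x_k,\ \psi+\langle g_k,\cdot\rangle)$.
>
> Output $x_K$.

**Theorem 1 (Convergence for arbitrary levels).** *Algorithm 3 satisfies*

$$
\mathbb E[F(x_K)-F^*]\le16\cdot8^{-K}\Delta_0+\frac{342\,\mathcal V}{T}.
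$$

*It uses at most $T+K(n+W)$ gradient evaluations, where*

$$
W\le(C\ell)^{2J+4}\Big(\tau(\mu)+\sum_{j=1}^Jq_j^8\,\tau(\lambda_j)\sqrt{\lambda_j/\mu}\Big). \tag{6}
$$

The method needs neither $\Sigma$ nor $H$, stores $O(J)$ vectors, and evaluates gradients only in $\operatorname{dom}\psi$. Its output comes from a proximal step, so sparsity induced by $\psi$ is preserved. Choosing the levels gives our main result.

**Theorem 2 (Acceleration under a leverage bound).** *For $\varepsilon\le\Delta_0/2$, Algorithm 3 reaches $\mathbb E[F(x_K)-F^*]\le\varepsilon$ with*

$$
O\left((n+W)\log\frac{\Delta_0}{\varepsilon}\right)+O\left(\frac{\mathcal V}{\varepsilon}\right)
$$

*gradient evaluations. The levels can be chosen so that:*

*(a) for every leverage bound, $W\le\exp(C\sqrt{\ell\log\ell})\,\Lambda$;*

*(b) if $\tau(\lambda)\le\min(m_1,L_1/\lambda)+\min(m_2,L_2/\lambda)$ on $[\mu,L]$, then*

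$$
W\le\chi\Big(\sqrt{m_1L_1/\mu}+\sqrt{m_2L_2/\mu}\Big),\qquad\chi:=\ell^{\,C\log\ell}.
$$

## 5 Consequences and Optimality

### 5.1 Particular Cases

**Corollary 1 (Bounded leverage).** *If $\nabla^2f_\omega\preceq m\nabla^2f+\delta I$ for some $m\ge1$ and $\delta\ge0$, the complexity is*

$$
O\left(\Big(n+\chi\sqrt{m\kappa}+\chi\frac\delta\mu\Big)\log\frac{\Delta_0}\varepsilon\right)+O\left(\frac{\operatorname{tr}(H^{-1}\Sigma)}{\varepsilon}\right).
$$

*For perturbed finite sums with $\nabla^2\tilde f_i\preceq\gamma\nabla^2f_i+\delta I$ and $\gamma\ge1$, this holds with $m=\gamma n$.*

For the linear models (4) with $\eta R\le1$, the factor in front of the logarithm is $n+\chi(\sqrt{n\kappa}+\eta^2\kappa)$. Perturbations of size up to $(n/\kappa)^{1/4}$ therefore leave the accelerated rate unchanged, up to $\chi$. The example of the introduction has $m=2$, $\delta=0$ and $\Sigma=0$, so it is solved at the rate $\chi\sqrt\kappa$.

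**Corollary 2 (Convex terms with similar Hessians).** *Consider a finite sum without perturbation, with $-\delta I\preceq\nabla^2f_i-\nabla^2f\preceq\delta I$ on $\mathbb R^p$ and $\mu\le\delta\le L$. If subproblems involving only $f_1$ and $\psi$ are solved locally, then*

$$
O\left(\Big(n+\chi\sqrt{n\delta/\mu}\Big)\log\frac{\Delta_0}\varepsilon\right)
$$

*gradients of the other terms suffice. Without a local solver, the total number of gradients obeys the same bound with $\chi\sqrt\kappa$ added to the factor in front of the logarithm.*

### 5.2 Lower Bounds

The smallest leverage bound of any problem has three properties: $\tau$ is nonincreasing, $\lambda\tau(\lambda)$ is nondecreasing, and $1\le\tau(\lambda)\le1+L/\lambda$. We call any such function on $[\mu,L]$ a *profile*.

We use the following consequence of Woodworth & Srebro (2016, Theorem 8). There is an absolute constant $C_1$ such that, for $n\ge2$ and $L'\ge C_1n\mu$, the following holds. Any randomized method that queries feasible points, and that divides the expected optimality gap by $C_1L'/\mu$ on all averages of $n$ functions that are $L'$-smooth and $\mu$-strongly convex, needs $\Omega(\sqrt{nL'/\mu})$ gradient or proximal queries.

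**Proposition 3 (The quantity $\Lambda$ is necessary).** *Let $\tau$ be a profile. Consider a randomized method that queries feasible points and divides the expected gap by $C\kappa$ on all problems with leverage bound $2\tau$, $\Sigma=0$ and $n\le2\Lambda$. It needs $\Omega(\Lambda)$ gradient evaluations in the worst case.*

Appendix A.8 also shows that each term of the bound for perturbed finite sums is necessary, as is the term $\sqrt{n\delta/\mu}$ in Corollary 2.

## A Proofs of the Main Results

### A.1 Proof of Lemma 1

Let $\bar x$ minimize $G$.

(a) These claims follow from the definition and from $\Delta_G(u)\ge\frac\lambda2\|u-\bar x\|^2$.

(b) We have $\Delta_G(x)\le\langle v,x-\bar x\rangle\le a+\frac12\Delta_G(x)$, which is the first claim. Next,

$$
G(u)-G(x)-\langle v,u-x\rangle\le\Delta_G(u)-\Delta_G(x)+a+\tfrac12\big(\Delta_G(u)+\Delta_G(x)\big)\le\tfrac32\Delta_G(u)+a .
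$$

The left side is at least $D_f(u,x)$, because $G-f$ is convex. It is also at least $\frac\lambda2\|u-x\|^2$. Adding these two bounds gives the second claim.

(c) Let $\bar x'$ minimize $G'$. Then

$$
\Delta_{G'}(u)\ge G'(u)-G'(\bar x)\ge\tfrac12\Delta_G(u)-b,
$$

$$
\Delta_{G'}(u)=\Delta_G(u)-\Delta_G(\bar x')+\langle e,u-\bar x'\rangle\le\tfrac32\Delta_G(u)+b.
$$

Substitute these bounds in the definition of $[w]$.

(d) Take $w=-\nabla h(x)$. Since $h$ is nonnegative and smooth, $\|w\|^2\le2L'h(x)$. Since $G(x)+h(x)\le G(y)$, we have $h(x)\le\Delta_G(y)$. For $\operatorname{Step}$, use $h=\frac L2\|\cdot-y\|^2-D_f(\cdot,y)$. ∎

### A.2 Proof of Proposition 1

Strong convexity, differentiability and the lower bound on $\Phi_y$ are immediate. By convexity, $D_{f^\lambda}(y+t(u-y),y)\le tD_{f^\lambda}(u,y)$. The upper bound follows from

$$
1+\int_{t_0}^{1-t_0}\frac{dt}{t(1-t)}\le1+2\log(4\kappa)\le2\ell .
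$$

For (5), write $\tau=\tau(\lambda)$, and assume first that $f$ and $f_\omega$ are $C^2$. Let $g=D_{f_\omega^\lambda}(\cdot,y)$. Fix $u\in U$, and put $z=u-y$ and $A_t=\nabla^2f_\omega^\lambda(y+tz)$. Then

$$
g(u)=\int_0^1(1-t)\,z^\top A_tz\,dt,\qquad\nabla g(u)=\int_0^1A_tz\,dt,
$$

$$
\nabla^2\Phi_y(u)\succeq\lambda I+P,\qquad\text{where }P=\int_{t_0}^{1-t_0}\frac{\nabla^2f^\lambda(y+tz)}{1-t}\,dt .
$$

Let $d$ be any vector. By the Cauchy–Schwarz inequality and (2),

$$
\Big|\int_{t_0}^{1-t_0}d^\top A_tz\,dt\Big|\le\Big(\int_{t_0}^{1-t_0}\frac{d^\top A_td}{1-t}\,dt\Big)^{1/2}\sqrt{g(u)}\le\sqrt{\tau\,d^\top Pd}\,\sqrt{g(u)} .
$$

The two remaining intervals contribute at most

$$
2t_0(L+\lambda)\|d\|\|z\|=\lambda\|d\|\|z\|\le\sqrt{2\lambda}\,\|d\|\sqrt{g(u)}.
$$

Combining the two estimates gives

$$
\langle\nabla g(u),d\rangle^2\le(\tau+2)\,g(u)\,d^\top\nabla^2\Phi_y(u)\,d\le4\tau\,g(u)\,d^\top\nabla^2\Phi_y(u)\,d .
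$$

Thus, for every $\zeta>0$, the derivative of $\sqrt{g+\zeta}$ in direction $d$ has square at most $\tau\,d^\top\nabla^2\Phi_y\,d$ throughout $U$. Take $d=u'-u$, integrate over $[u,u']$, apply Jensen's inequality, and let $\zeta\to0$. This proves (5).

In general, convolve $f$ and $f_\omega$ with a smooth probability kernel of small support. Convexity and smoothness are preserved, and so is (2) on the compact triangle with vertices $y,u,u'\in U$. Values and gradients converge locally uniformly, so (5) passes to the limit. It extends to the closure of $U$ by continuity. ∎

### A.3 Proof of Proposition 2

Write $\tau=\tau(\lambda)$ and $\beta=\theta/(12\ell)$, so that $N\ge32\tau/\beta^2$. Define

$$
\Phi=\Phi_x+\Phi_{x'},\qquad Q_\omega=D_{f^\lambda_\omega}(\cdot,x)+D_{f^\lambda_\omega}(\cdot,x'),\qquad Q=\mathbb E_\omega[Q_\omega].
$$

Proposition 1 gives $Q\le\Phi\le2\ell Q$. Let $X_\omega=\nabla f_\omega^\lambda(x)-\nabla f_\omega^\lambda(x')$. The regularization cancels after centering, so $e=\frac1N\sum_k(X_{\omega_k}-\mathbb EX_{\omega_k})$.

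*A bound for one sample.* The function $D_{f^\lambda_\omega}(\cdot,x')-D_{f^\lambda_\omega}(\cdot,x)$ is affine, with gradient $X_\omega$. Apply (5) to both of its terms, together with the inequality $|r'-r|\le2\sqrt r\,|\sqrt{r'}-\sqrt r|+(\sqrt{r'}-\sqrt r)^2$. After the Cauchy–Schwarz inequality, we obtain for $u,u'\in\overline U$

$$
|\langle X_\omega,u'-u\rangle|\le2\sqrt{\tau\,\Gamma\,Q_\omega(u)}+\tau\,\Gamma,\qquad\Gamma=\langle\nabla\Phi(u')-\nabla\Phi(u),u'-u\rangle. \tag{7}
$$

*Replacing one sample.* Let $\hat u$ maximize $\langle e,u-x\rangle-\beta\Phi(u)$ over $\overline U$. Let $\hat u_k$ be the maximizer when $\omega_k$ is replaced by an independent copy $\omega_k'$. These points are bounded, because $X_\omega$ is bounded and $\Phi$ is strongly convex. Let $\Gamma_k$ be the value of $\Gamma$ at $(\hat u,\hat u_k)$, and set

$$
I_k=\langle X_{\omega_k}-X_{\omega'_k},\hat u-\hat u_k\rangle,\qquad Z_k=Q_{\omega_k}(\hat u_k)+Q_{\omega_k'}(\hat u).
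$$

Adding the two optimality conditions gives $\beta N\Gamma_k\le I_k$. Apply (7) to $\omega_k$ with base point $\hat u_k$, and to $\omega'_k$ with base point $\hat u$. This yields

$$
I_k\le2\sqrt{2\tau\Gamma_kZ_k}+2\tau\Gamma_k\le2\sqrt{\frac{2\tau I_kZ_k}{\beta N}}+\frac{2\tau}{\beta N}I_k .
$$

Since $\beta N\ge4\tau$, we get $I_k\le32\tau Z_k/(\beta N)$.

*Taking expectations.* Exchanging $\omega_k$ and $\omega_k'$ shows that

$$
\mathbb E\langle e,\hat u-x\rangle=\frac1{2N}\sum_k\mathbb EI_k\qquad\text{and}\qquad\mathbb EZ_k=2\,\mathbb EQ_{\omega_k'}(\hat u).
$$

Each $\omega'_k$ is independent of $\hat u$, and their laws average to that of $\omega$. Therefore

$$
\mathbb E\langle e,\hat u-x\rangle\le\frac{32\tau}{\beta N}\,\mathbb EQ(\hat u)\le\beta\,\mathbb E\Phi(\hat u).
$$

Since (7) is symmetric in the sign of $X_\omega$, the same argument applies to $-e$. For either sign, we have shown that

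$$
\mathbb E\sup_{u\in\overline U}\big\{\pm\langle e,u-x\rangle-\beta\Phi(u)\big\}\le0. \tag{8}
$$

Finally, let $a=[v]_{G,1/2}+[v']_{G,1/2}$. Lemma 1(b) gives $\beta\Phi\le\frac\theta6Q\le\theta\Delta_G+\frac\theta3a$. Adding the two inequalities (8) gives $\mathbb E[e]_{G,\theta}\le\frac23\theta a$. ∎

### A.4 Proof of Lemma 2

Let $G_s$ be the objective of $(y_s,\phi_s)$, let $G=G_0$, and let $e_s$ be the error of $g_s$. Up to a constant, $G_{s+1}=G_s+\langle e_s,\cdot\rangle$. In particular, every subproblem has level $\lambda$.

Fix $v_0\in\partial G(y_0)$. Let $w_s\in\partial G_s(y_{s+1})$ be the subgradient guaranteed by $\mathcal A$, and put $v_{s+1}=w_s+e_s\in\partial G_{s+1}(y_{s+1})$. Define

$$
a_s=[v_s]_{G_s,1/2},\qquad b_s=[e_s]_{G_s,\theta_1}.
$$

*The residuals contract.* We have $\mathbb E[w_s]_{G_s,\theta_0}\le\theta_0\mathbb Ea_s$. Proposition 2, applied conditionally on the past, then gives $\mathbb Eb_s\le2\theta_1\mathbb Ea_s$. By Lemma 1(c) and (a),

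$$
a_{s+1}\le[w_s+e_s]_{G_s,1/4}+b_s\le[w_s]_{G_s,\theta_0}+2b_s.
$$

Hence $\mathbb Ea_s\le2^{-s}a_0$ and $\sum_s\mathbb Eb_s\le4\theta_1a_0$.

*The accumulated error stays small.* Let $\bar e_s=\sum_{t<s}e_t$ and $c_s=[\bar e_s]_{G,2s\theta_1}$, with $c_0=0$. Since $2s\theta_1\le\theta/16$, Lemma 1(c) gives $[e_s]_{G,2\theta_1}\le b_s+2\theta_1c_s$. By Lemma 1(a),

$$
c_{s+1}\le(1+2\theta_1)c_s+b_s.
$$

As $(1+2\theta_1)^S\le2$, it follows that $\mathbb Ec_S\le8\theta_1a_0\le\theta a_0/4$.

*The output.* By Lemma 1(b) and (d), the output has a subgradient $w'$ of $G_S$ with $\|w'\|^2\le4La_S$. Then $w=w'-\bar e_S$ is a subgradient of $G$ at the same point, and

$$
\mathbb E[w]_{G,\theta}\le\mathbb Ec_S+\mathbb E[w']_{G,\theta/2}\le\frac{\theta a_0}4+\frac{8L\,2^{-S}a_0}{\theta\lambda}\le\theta a_0 .
$$

This proves the lemma. ∎

### A.5 Proof of Lemma 3

Let $\bar x$ minimize $G$. Fix $v\in\partial G(y)$, and put $a=[v]_{G,1/2}$ and $\theta=cq^{-4}$. In this proof, $C$ does not depend on $c$.

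*The exact iteration.* The Moreau envelope $M(z)=\min_u\{G(u)+\frac{\lambda'}2\|u-z\|^2\}$ is $\lambda'$-smooth and $\frac\lambda2$-strongly convex, with minimizer $\bar x$. Let $G_k=G+\frac{\lambda'}2\|\cdot-y_k\|^2$. Its minimizer is $x_k^+=y_k-\nabla M(y_k)/\lambda'$. If $x_k=x_k^+$, iteration $k$ is therefore a step of Nesterov's method on $M$. From any pair $(x_{k-1},z_{k-1})$, such a step gives $V_k\le(1-\alpha)V_{k-1}$, where

$$
V_k=M(x_k)-M(\bar x)+\frac\lambda4\|z_k-\bar x\|^2
$$

(Nesterov, 2004, Section 2.2; d'Aspremont et al., 2021, Chapter 4).

The function $\sqrt{M-M(\bar x)}$ is $\sqrt{\lambda'/2}$-Lipschitz, and $\lambda/(4\alpha^2)=\lambda'/2$. For the actual iterates, this implies

$$
\sqrt{V_k}\le(1-\alpha/2)\sqrt{V_{k-1}}+\sqrt{\lambda'}\,\|x_k-x_k^+\|. \tag{9}
$$

Lemma 1(b) gives $\|y-\bar x\|^2\le4a/\lambda$ and $V_0\le3a$. Since $y_k$ is a convex combination of $x_{k-1}$ and $z_{k-1}$,

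$$
R_k:=\lambda'\|y_k-\bar x\|^2\le4qV_{k-1}.
$$

*The inner problems.* From $\min G\le\min G_k\le G_k(\bar x)$ and the strong convexity of $G$,

$$
\Delta_G(u)+\frac{\lambda'}2\|u-y_k\|^2-\frac{R_k}2\ \le\ \Delta_{G_k}(u)\ \le\ 3q\,\Delta_G(u)+R_k. \tag{10}
$$

The vector $v+\lambda'(y-y_k)$ belongs to $\partial G_k(y)$. By the left inequality in (10),

$$
[v+\lambda'(y-y_k)]_{G_k,1/2}\le a+\frac{R_k}2+2\lambda'\|y-y_k\|^2\le18q\,(a+V_{k-1}).
$$

Let $w_k\in\partial G_k(x_k)$ be the subgradient guaranteed by $\mathcal B$. Lemma 1(b) and strong convexity give

$$
\lambda'\,\mathbb E\|x_k-x_k^+\|^2\le4\,\mathbb E[w_k]_{G_k,\theta}\le72\,cq^{-3}(a+\mathbb EV_{k-1}). \tag{11}
$$

Put $\nu_k=\sqrt{\mathbb EV_k}$ and assume $c\le10^{-4}$. By (9), (11) and Minkowski's inequality,

$$
\nu_k\le(1-\alpha/4)\,\nu_{k-1}+9\sqrt{ca}\,q^{-3/2}.
$$

The choice of $K$ then gives $\mathbb EV_{K-1}\le Cca/q^2$. Consequently,

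$$
\mathbb ER_K\le\frac{Cca}q,\qquad\mathbb E[w_K]_{G_K,\theta}\le\frac{Cca}{q^3},\qquad\lambda'\,\mathbb E\|y_K-x_K\|^2\le\frac{Cca}q .
$$

The last bound uses (11) and $\|y_K-x_K^+\|\le\|y_K-\bar x\|$.

*The output.* The vector $w=w_K+\lambda'(y_K-x_K)$ belongs to $\partial G(x_K)$. The right inequality in (10) gives $[w_K]_{G,3q\theta}\le[w_K]_{G_K,\theta}+2\theta R_K$. Since $3q\theta\le\theta_0/2$, Lemma 1(a) yields

$$
\mathbb E[w]_{G,\theta_0}\le\mathbb E[w_K]_{G_K,\theta}+2\theta\,\mathbb ER_K+\frac{2q\lambda'}{\theta_0}\,\mathbb E\|y_K-x_K\|^2\le Cca.
$$

This is at most $\theta_0a$ when $c$ is small enough. ∎

### A.6 Proof of Theorem 1

*Convergence.* We construct $w_k\in\partial F(x_k)$ and track $a_k=[w_k]_{F,1/8}$. Initially, $a_0\le8\Delta_0$. Up to a constant, $F$ is the objective of a subproblem of level $\mu$, so Lemma 1 and Proposition 2 apply to it.

Condition on the rounds before $k$, and write $g_k-\nabla f(x_k)=e=e^*+e'$. Here $e^*$ is the error of the same batch at $x^*$, and $e'$ is its error in estimating $\nabla f(x_k)-\nabla f(x^*)$.

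By stratification, $e^*$ has covariance $\Sigma/N_k$. The growth condition on $F$ gives $[e^*]_{F,\theta_0}\le e^{*\top}H^{-1}e^*/\theta_0$. Proposition 2, with $0\in\partial F(x^*)$, gives $\mathbb E[e']_{F,\theta_0}\le\theta_0a_k$. Hence $b=[e]_{F,2\theta_0}$ satisfies

$$
\mathbb Eb\le\theta_0a_k+32\,\mathcal V/N_k.
$$

The objective passed to $\mathcal A_0$ is $G=F+\langle e,\cdot\rangle$, up to a constant. We have $w_k+e\in\partial G(x_k)$, and Lemma 1(a) and (c) give $[w_k+e]_{G,1/2}\le a_k+2b$.

Let $w'\in\partial G(x_{k+1})$ be the subgradient guaranteed by $\mathcal A_0$, and set $w_{k+1}=w'-e$. By Lemma 1 again,

$$
a_{k+1}\le[w']_{F,2\theta_0}+b\le[w']_{G,\theta_0}+(1+2\theta_0)b.
$$

Taking expectations,

$$
\mathbb Ea_{k+1}\le\theta_0a_k+2\,\mathbb Eb\le\frac{a_k}8+\frac{64\,\mathcal V}{N_k}.
$$

Unrolling with $N_k\ge2^{k-K}T$ gives $\mathbb Ea_K\le8^{1-K}\Delta_0+171\,\mathcal V/T$. The claim follows from $F(x_K)-F^*\le2a_K$.

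*Cost.* Let $W_j$ be the number of gradient evaluations made by $\mathcal A_j$, so that $W_J=0$. The solver $\mathcal A_{j-1}$ makes $O(\sqrt{q_j}\,\ell)$ calls to Algorithm 1. Each call has $S=O(\ell)$ rounds, with batches of size $O(\tau(\lambda_j)\ell^4q_j^8)$. Thus

$$
W_{j-1}\le C\ell^2\sqrt{q_j}\,\big(W_j+\ell^4q_j^8\,\tau(\lambda_j)\big).
$$

Unroll this recursion and add $\sum_kN_k\le T+K(n+N(\mu,\theta_0))$ to obtain (6). ∎

### A.7 Proofs of Theorem 2 and the Corollaries

**Theorem 2.** Take $K=\lceil\log_8(32\Delta_0/\varepsilon)\rceil$ and $T=1+684\,\mathcal V/\varepsilon$. For $L<\lambda\le2^{12}L$, we have $\tau(\lambda)=2\le2\tau(L)$. The bounds on $\tau(\lambda)\sqrt{\lambda/\mu}$ used below therefore extend to this range, up to an absolute constant.

(a) Use equal ratios and $J=\lceil\sqrt{\ell/\log\ell}\,\rceil$. Then $q_j^8\le e^{C\ell/J}$, and (6) gives the claim.

(b) Let $A=\sqrt{m_1L_1/\mu}+\sqrt{m_2L_2/\mu}$. Let $d(s)$ be the distance from $s$ to the set $\{\log_2(L_1/m_1),\log_2(L_2/m_2)\}$. The hypothesis implies

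$$
\tau(\lambda)\sqrt{\lambda/\mu}\le CA\,2^{-d(\log_2\lambda)/2}.
$$

Define $s_j=\log_2\lambda_j$ by

$$
s_j=\min\big\{s_{j-1}+1+d(s_{j-1})/32,\ \log_2(2^{12}L)\big\}.
$$

Then $q_j^8\le2^{8+d(s_{j-1})/4}$ and $d(s_j)\ge\frac{31}{32}d(s_{j-1})-1$. Every term in the parentheses of (6) is thus $O(A)$.

It remains to bound $J$. For each integer $r\ge0$, the set $\{2^r\le d<2^{r+1}\}$ consists of at most four intervals, of total length at most $4\cdot2^r$. Every nonfinal step from this set has length at least $2^r/32$, so the set contains $O(1)$ levels. The set $\{d<1\}$ also contains $O(1)$ levels, and a step from a point with $d\ge C\ell$ is final. Hence $J=O(\log\ell)$, and (6) gives the claim. ∎

**Corollary 1.** Both $m+\delta/\lambda$ and $2L/\lambda$ are leverage bounds on $[\mu,L]$. We may therefore take

$$
\tau(\lambda)\le\min(m,2L/\lambda)+\min(\delta/\mu,\delta/\lambda),
$$

and apply Theorem 2(b), omitting the second term if $\delta=0$. The last claim follows from $\nabla^2f_i\preceq n\nabla^2f$. ∎

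**Corollary 2.** Here $\Sigma=0$, and on $[\mu,L]$,

$$
\tau(\lambda)=\min(n,1+\delta/\lambda)\le\min(1,L/\lambda)+\min(n,\delta/\lambda).
$$

Theorem 2(b) gives the bound without a local solver.

With a local solver, let $\mathcal A_J$ minimize $D_{f_1}(\cdot,y)+\frac\delta2\|\cdot-y\|^2+\phi$. This function equals $G+h$, where

$$
h=D_{f_1}(\cdot,y)-D_f(\cdot,y)+\frac\delta2\|\cdot-y\|^2
$$

is nonnegative, convex and $2\delta$-smooth. By Lemma 1(a), (b) and (d), $\mathcal A_J$ is a $\theta_0$-solver of level $2^{13}\delta$, and it uses no other term. We stop the recursion at this level. Up to it, $\min(n,C\delta/\lambda)$ is a leverage bound, and the proofs of Theorems 1 and 2(b) apply unchanged. ∎

### A.8 Proofs of the Lower Bounds

We use an elementary instance. Let $s$ be uniform on $\{-1,1\}^r$, and let $h_j(x)=\frac{r\mu}2(x_j-s_j)^2$ for $j\le r$. The average of these functions is $\frac\mu2\|x-s\|^2$. Each query reveals only one sign. After at most $r/2$ queries, the expected gap is therefore at least half the gap at $x_0=0$.

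**Proposition 3.** Choose $\lambda\in[\mu,L]$ with $\tau(\lambda)\sqrt{\lambda/\mu}\ge\Lambda/2$.

Suppose first that $\lambda\ge4C_1\mu$. Set $n=\max(2,\lfloor\tau(\lambda)\rfloor)$ and $L'=\lambda\tau(\lambda)/2$. Then $n\le2\Lambda$ and $C_1n\mu\le L'\le L$. Any average of $n$ convex $L'$-smooth functions has leverage bound $2\tau$:

- At a level $\lambda''\le\lambda$, its leverage is at most $n\le2\tau(\lambda'')$.
- At a level $\lambda''\ge\lambda$, its leverage is at most $1+L'/\lambda''\le2\tau(\lambda'')$.

The bound of Woodworth and Srebro now gives $\Omega(\sqrt{nL'/\mu})=\Omega(\Lambda)$.

Otherwise $\Lambda=O(\tau(\mu))$. Use the elementary instance as a finite sum, with $n=r=\max(1,\lfloor\tau(\mu)/2\rfloor)$. Its terms have smoothness $r\mu\le L$, and its leverage at level $\lambda''$ is at most $1+r\mu/\lambda''\le2\tau(\lambda'')$. It requires $\Omega(r)=\Omega(\Lambda)$ queries. ∎

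**The terms for perturbed finite sums.** Consider the class $\nabla^2\tilde f_i\preceq\nabla^2f_i+\delta I$, with $\mu\le\delta\le L$.

- The term $n$ follows from the same sign argument, applied to $f_i(x)=\frac\mu2\|x\|^2-n\mu s_ix_i$.
- The term $\sqrt{n\kappa}$ is the bound of Woodworth and Srebro when $\kappa\ge C_1n$. Otherwise it is $O(n)$.
- The term $\delta/\mu$ follows by taking $\tilde f_i(\cdot,\rho)=h_\rho$, with $\rho$ uniform and $r=\lfloor\delta/\mu\rfloor$. This instance has $\Sigma=0$.
- The term $\operatorname{tr}(H^{-1}\Sigma)/\varepsilon$ is necessary as $\varepsilon\to0$, for $\mu I\preceq H\preceq LI$. Take $\tilde f_i(x,\rho)=\frac12x^\top Hx-\langle\rho,x\rangle$, with $\rho$ Gaussian of covariance $\Sigma$ and unknown mean. This is a Gaussian location problem, whose minimax risk after $T$ samples is asymptotic to $\operatorname{tr}(H^{-1}\Sigma)/(2T)$.

Finally, for Corollary 2, let $f_1=\frac\mu2\|\cdot\|^2$, and take the other terms from the instance of Woodworth and Srebro with $L'=\delta$. All Hessians lie between $0$ and $\delta I$, so the similarity condition holds. When $n\ge3$ and $\delta\ge C_1n\mu$, this requires $\Omega(\sqrt{n\delta/\mu})$ gradient or proximal queries to the other terms. ∎
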